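# A Short Proof and a Correction of the Competitive Ratio for Prediction-Aware Energy Generation Scheduling in Microgrids

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm with a short forecast must decide whether the savings it can see justify a startup cost. For a microgrid with one generator and an exact prediction window of size $w$, Menati, Chau and Chen proposed the algorithm CHASEpp and stated a competitive ratio of at most $3-2g(\alpha,w)$, which tends to $1$ as $w$ grows. We show by explicit examples that this statement is false as printed. We then give a short, self-contained proof of the same bound after two amendments: one extra start test, and the authors' own rule of never using the generator when the bound exceeds $1/\alpha$. In an explicit range of parameters neither amendment changes the algorithm, so there the proof covers CHASEpp as published. The proof bounds the savings missed before each start by a single straight line, and it does not need the optimal offline schedule.

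## 1. Introduction

Many online decisions trade a one-time switching cost against running costs that are not yet known. In a microgrid, the operator either buys electricity and heat externally or pays to start a cheaper local generator. A forecast of the next $w$ time slots should make this choice easier, and the competitive ratio measures how much.

Menati, Chau and Chen [1] address this question with CHASEpp, which waits to start the generator until the predicted savings reach a threshold $\lambda$. Their main result [1, Theorem 2] bounds its competitive ratio by $3-2g(\alpha,w)$ at the optimal threshold. Here $\alpha$ compares local and external prices, and $g$ is recalled in Sec. 6.2. The result is derived from a bound $\max\{R_{\rm on}(\lambda),R_{\rm off}(\lambda)\}$ for general thresholds [1, Theorem 1].

The statement as printed cannot be proved, because it has counterexamples. The bound itself needs no weakening once the algorithm is slightly amended. This paper makes the following contributions, all for one generator and exact predictions.

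1. We prove both bounds, with unchanged formulas and for every window size, for CHASEpp with one added start test and with the fallback of [1, Algorithm 2]. The main step is a short induction (Lemma 3).
2. The same proof covers the unmodified CHASEpp whenever the bound is at most $1/\alpha$ and either $wD<\beta$ or $\lambda+wc_m<\beta$. Here $\beta$ is the startup cost, $c_m$ is the running cost per slot, and $D$ is the largest saving in one slot.
3. We show that the bound fails if either amendment is omitted. Without the added test, the competitive ratio need not even tend to $1$.

Theorem 1 of [1] is worded as an equality. Only its upper bound is argued in [1, Appendix A] and needed for the main result, and only that direction is treated here.

## 2. Related Work

Lu et al. [2] introduced the clipped cost difference $\Delta$, described an optimal offline schedule through critical segments, and designed CHASE and its look-ahead version. This framework was later applied to data centers [3], randomized scheduling [4] and energy plan selection [5]. The underlying problem is a two-state metrical task system [6].

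The closest work is [1], and we know of no other proof or correction of its bound. Its argument imports the offline optimum from [2] and separates four types of segments. It writes each start time as a number of whole windows plus an offset, treats two cases for the offset, and handles further windows by a separate argument on cost increments. Table 1 compares the two approaches.

| | Menati et al. [1] | This work |
|---|---|---|
| Offline benchmark | optimal schedule from [2] | one telescoping sum |
| Decomposition | four segment types | one kind of cycle |
| Delayed start | offset cases, then window increments | one linear upper bound |
| Imported results | offline theorem and a cost lemma of [2] | none |

*Table 1: Comparison of the two analyses.*

Several ingredients are not new. The threshold rule, the functions $R_{\rm on}$, $R_{\rm off}$ and $g$, and the observation that a rejected window saves less than $\lambda$ come from [1]. One-slot estimates like Lemma 1 and the $1/\alpha$ fallback come from [2], and our cycles regroup the segments of [2]. Lemma 2 is a standard work-function computation, and (7) is the classical running-maximum formula for a reflected walk. Our contributions are the linear bound, the accounting built on it, and the correction.

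## 3. Energy Generation Scheduling Problem

### 3.1 System Model

Slot $t\in\{1,\dots,T\}$ has electricity demand $a(t)\ge0$, heat demand $h(t)\ge0$ and grid price $p(t)\in[0,p_{\max}]$. External heat costs $c_g\ge0$ per unit. The generator has capacity $L>0$, startup cost $\beta>0$, running cost $c=c_m>0$ per slot, and cost $c_o\ge0$ per unit of output. Each unit of output also provides $\eta\ge0$ units of heat. Put

$$P=p_{\max}+\eta c_g,\quad \alpha=\frac{c_o+c/L}{P},\quad \kappa=\frac{c_o}{P},\quad D=(1-\alpha)LP,\quad A=\beta+\frac{c\beta}{D}.$$

We assume $\alpha<1$, since otherwise the generator never saves money. From $c+D=(1-\kappa)LP$ we get

$$\frac1\alpha=\frac{c+D}{c+\kappa D},\qquad (1-\alpha)A=(1-\kappa)\beta. \tag{1}$$

### 3.2 Problem Formulation

With generator status $y\in\{0,1\}$, the cheapest way to serve slot $t$ costs

$$\psi_t(y)=\min_{0\le u\le\min\{a(t),Ly\}}\big\{p(t)(a(t)-u)+c_g[h(t)-\eta u]^++c_ou+cy\big\}.$$

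Starting from $y(0)=0$, the goal is to minimize

$$\mathrm{Cost}(y)=\sum_t\big(\psi_t(y(t))+\beta[y(t)-y(t-1)]^+\big).$$

An online algorithm chooses $y(t)$ knowing the input up to slot $t+w$, where $w\ge0$ is an integer. Windows that extend past $T$ are not specified in [1]. We take the demand after $T$ to be zero. The competitive ratio CR is the least $R$ such that the online cost is at most $R\cdot\mathrm{OPT}$ on every input, where OPT is the minimum cost.

Let $\delta(t)=\psi_t(0)-\psi_t(1)$ be the saving from running in slot $t$.

**Lemma 1.** *For every $t$,*

$$-c\le\delta(t)\le D,\qquad c+\delta(t)\le(1-\kappa)\psi_t(0),\qquad \psi_t(1)\ge\alpha\psi_t(0).$$

*Proof.* Output $u=0$ gives $\delta(t)\ge-c$. Now let $u$ attain $\psi_t(1)$. It replaces purchases worth $B=p(t)u+c_g\min\{h(t),\eta u\}$, so $\delta(t)=B-c_ou-c$. We have $B\le\psi_t(0)$ and $B\le Pu\le LP$. Hence $c_ou\ge\kappa B$ and $c_ou+c\ge\alpha Pu\ge\alpha B$. This gives $c+\delta(t)\le(1-\kappa)B$ and $\delta(t)\le(1-\alpha)B$, and the claims follow. ∎

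## 4. Preliminary on the Offline Cost

Following [2], define

$$\Delta(0)=-\beta,\qquad \Delta(t)=\min\{0,\max\{-\beta,\Delta(t-1)+\delta(t)\}\}.$$

Call $t$ a *top* if $\Delta(t)=0$ and a *bottom* if $\Delta(t)=-\beta$. The *overflow* $o(t)=[\Delta(t-1)+\delta(t)]^+$ vanishes except at tops.

**Lemma 2.** $\mathrm{OPT}\ge \mathrm{LB}:=\sum_t\psi_t(0)-\sum_t o(t)$.

*Proof.* We have $\delta(t)\le\Delta(t)-\Delta(t-1)+o(t)$. So a run of the generator on $[i,j]$ has net saving

$$\sum_{t=i}^j\delta(t)-\beta\le\Delta(j)-\Delta(i-1)-\beta+\sum_{t=i}^jo(t)\le\sum_{t=i}^jo(t).$$

Add this over the maximal runs of any schedule. ∎

## 5. Prediction-Aware Online Algorithm

### 5.1 Intuitions

Suppose that the previous slot was a bottom, and the window shows $\Delta$ reaching a top before any further bottom. Then the savings in view already repay the whole startup cost. CHASEpp may still wait, because losses later in the window can pull its sum below the threshold. The added test starts the generator in this situation.

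### 5.2 Algorithm Description

Fix $\lambda\in[0,\beta]$ and write $\Delta_t^\tau=\sum_{i=t}^\tau\delta(i)$.

> **Algorithm 1: A-CHASEpp$(w,\lambda)$ at slot $t$.**
>
> 1. Find the first top or bottom in $[t,t+w]$. If there is none, set $y(t)=y(t-1)$.
> 2. If it is a bottom, set $y(t)=0$.
> 3. If it is a top, set $y(t)=1$ when one of the following tests holds, and $y(t)=y(t-1)$ otherwise.
>    - (a) The window has no bottom, and $\Delta_t^{t+w}\ge\lambda$.
>    - (b) The window has a first bottom $\tau_2$, and $\Delta_t^{\tau_2}\ge0$.
>    - (c) Slot $t-1$ is a bottom.

Deleting test (c) gives exactly CHASEpp [1, Algorithm 1].

## 6. Performance Analysis

### 6.1 Competitive Ratio

By (1), the two functions of [1, Theorem 1] can be written as

$$R_{\rm on}(\lambda)=1+(1-\kappa)\max_{q\in\{0,wc\}}\frac{2\beta-q}{A+2wc-q+\kappa\lambda},\qquad R_{\rm off}(\lambda)=\frac{wc+\lambda}{wc+\kappa\lambda}. \tag{2}$$

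We set $R_{\rm off}(0)=1$ and read a positive number divided by zero as $\infty$. Let $R=\max\{R_{\rm on}(\lambda),R_{\rm off}(\lambda)\}$. As in [1, Algorithm 2], a superscript $+$ denotes the fallback version of an algorithm: if $R>1/\alpha$, it never starts the generator.

**Theorem 1.** *In the model of Sec. 3, let $w\ge0$ and $0\le\lambda\le\beta$. Then*

$$\mathrm{CR}(\text{A-CHASEpp}^+(w,\lambda))\le\min\{R,1/\alpha\}.$$

*If $wD<\beta$ or $\lambda+wc<\beta$, then test (c) never changes a decision. If in addition $R\le1/\alpha$, the published CHASEpp$(w,\lambda)$ has competitive ratio at most $R$.*

*Sketch of Proof.* Between consecutive bottoms, the algorithm loses only by starting late and by stopping late. While it waits, the cumulative saving reaches $\beta$ at rate at most $D$. After that, its maximum grows by less than $\lambda$ per window. One straight line bounds both phases, so a large loss requires a long wait, during which the offline schedule also pays. A late stop loses at most $\beta$, and the demand that delays it is likewise paid for offline. The full proof is in Appendix A.

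### 6.2 The Optimal Threshold

As in [1], let $\lambda^*$ be the largest $\lambda\in[0,\min\{\beta,wD\}]$ with $R_{\rm on}(\lambda)\ge R_{\rm off}(\lambda)$, and let

$$g(\alpha,w)=\alpha+(1-\alpha)\left(1-\frac12\max_{q\in\{0,wc\}}\frac{2\beta-q}{\beta+\dfrac{(2wc-q)(Lc_o+c)+\alpha Lc_o\lambda^*}{Lc_o+c/(1-\alpha)}}\right).$$

**Theorem 2.** *In the model of Sec. 3, for every $w\ge0$,*

$$\mathrm{CR}(\text{A-CHASEpp}^+(w,\lambda^*))\le\min\{3-2g(\alpha,w),\,1/\alpha\}.$$

*The published CHASEpp$(w,\lambda^*)$ satisfies the same bound if $3-2g(\alpha,w)\le1/\alpha$ and either $wD<\beta$ or $\lambda^*+wc<\beta$. The function $g$ is nondecreasing in $w$, equals $\alpha$ at $w=0$, and for $wc\ge2\beta$ satisfies*

$$\alpha+\frac{1-\alpha}{1+A/(2wc)}\le g(\alpha,w)\le1. \tag{3}$$

The proof is in Appendix B.

## 7. Counterexamples to the Unamended Statement

In all three examples $c_o=1$, $p(t)=p_{\max}=2$, $\eta=0$ and $h(t)=0$. Thus $\kappa=1/2$, $\psi_t(0)=2a(t)$, $\psi_t(1)=a(t)+c$ and $\delta(t)=a(t)-c$. Unlisted demands are zero. The horizon can be arbitrarily long, so our convention after $T$ plays no role.

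**Example 1 (the ratio of CHASEpp need not tend to 1).** Take $\beta=1$, $c=3$, $L=6$ and $a(1)=5$. Slot 1 is a top, slot 2 is a bottom, and $\Delta_1^2=-1$. For every $w\ge1$ and every $\lambda$, CHASEpp stays off and pays $10$. Running in slot 1 costs $9$. But (3) gives $3-2g\le1+1/(6w+2)$, which is less than $10/9$ for $w\ge2$.

This example uses an overshoot below $-\beta$. The next one shows that the failure does not depend on that effect.

**Example 2 (the fallback alone is not enough).** Take $\beta=10$, $c=1$, $L=11$ and $w=10$. Then $A=11$ and $R_{\rm on}(8)=R_{\rm off}(8)=9/7$. So $\lambda^*=8$ and $3-2g=9/7<1/\alpha=11/6$.

Let $a(1)=8$, $a(2)=10$ and $a(12)=9$. The only top is slot 2, and $\Delta$ then lands exactly on $-\beta$ at slot 21. Since $\Delta_1^{11}=7$ and $\Delta_2^{12}=8$, CHASEpp runs in slots $2,\dots,10$. It pays $16+10+11+8+18=63$. Running only in slots 1 and 2 costs $10+9+11+18=48$, and $63/48>9/7$.

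This locates a gap in [1, Appendix A.1, Step 2], which asserts that every type-1 segment has at least $w$ slots. Here that segment has two slots.

**Example 3 (test (c) alone is not enough).** Take $\beta=100$, $c=9$, $L=10$ and $w=10$. Then $D=1$, so test (c) has no effect. Also $A=1000$, $\lambda^*=10$ and $3-2g=257/237<1.085$, while $1/\alpha=20/19$.

Let $a(t)=10$ for $1\le t\le100$ and $a(t)=9$ for $112\le t\le121$. The only top is slot 100, and the next bottom is slot 122. Without the fallback, the algorithm runs in slots $90,\dots,111$ and pays $1780+100+209+99+180=2368$. Running in slots $1,\dots,100$ costs $2180$, and $2368/2180>1.086$.

## 8. Conclusion and Future Work

For one generator with exact predictions, the bound $3-2g(\alpha,w)$ of [1] holds once CHASEpp is given test (c) and the $1/\alpha$ fallback. Its proof needs only a telescoping sum, a linear bound and two weighted averages. The exact ratio of the unamended algorithm remains to be determined. The multi-generator and lower-bound results of [1] are not addressed here.

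## Appendix A. Proof of Theorem 1

By Lemma 1, every schedule costs at least $\alpha\sum_t\psi_t(0)$, so never starting is $1/\alpha$-competitive. We may therefore assume $R\le1/\alpha$. By Lemma 2, it suffices to show that Algorithm 1 costs at most $R\cdot\mathrm{LB}$.

**Constants.** Put $\rho=(R-1)/(1-\kappa)>0$. By (1) and (2), the inequalities $R_{\rm off}\le R\le1/\alpha$ give $\lambda\le\rho(wc+\kappa\lambda)$ and $\rho(c+\kappa D)\le D$. Hence $\rho\kappa<1$, and

$$\mu:=\frac{\rho c}{1-\rho\kappa}\quad\text{satisfies}\quad 0<\mu\le D,\qquad\lambda\le\mu w. \tag{4}$$

Next put $m=\min\{\rho,1\}$, $U=\beta-\rho(wc+\kappa\lambda)$ and $V=\beta-mwc$. The inequality $R_{\rm on}\le R$ gives $U+V\le\rho A$: take $q=0$ if $\rho\le1$, and $q=wc$ otherwise. In fact

$$U^++V^+\le\rho A. \tag{5}$$

If $U\ge0$, this holds because $V\ge U$. If $U<0$, it holds because $V\le\rho\beta\le\rho A$. Indeed, $V\le\beta$ covers $\rho\ge1$, and $V=U+\rho\kappa\lambda$ covers $\rho<1$.

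**Cycles.** Let the algorithm continue on the zero demand after $T$. This cannot lower its cost and does not change LB. Since $\delta=-c$ there, all sufficiently late slots are bottoms.

A *cycle* is an interval $(t_0,t_1]$ between consecutive bottoms that contains a top. The algorithm is off at every bottom, and it can start only when a top comes before the next bottom. So it is off outside cycles.

Fix a cycle and renumber its slots as $1,\dots,e$. Let $b$ be its last top, and put

$$S(t)=\sum_{i=1}^t\delta(i),\quad M=S(b),\quad H=c\Big(b-\frac\beta D\Big)+\kappa(M-\beta),\quad N=\sum_{t=b+1}^e(c+\delta(t)). \tag{6}$$

Before slot $e$, the process $\Delta$ is clipped only from above. By induction,

$$\Delta(t)=S(t)-\max\{\beta,S(1),\dots,S(t)\}\qquad(0\le t<e). \tag{7}$$

So the tops are the slots where $S$ is at least $\beta$ and at least all its earlier values. The total overflow of the cycle is $M-\beta$. Since $e$ is the first bottom after $b$,

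$$S(t)>M-\beta\quad(b\le t<e),\qquad S(e)\le M-\beta. \tag{8}$$

Lemma 1 gives $\beta\le M\le Db$ and $H,N\ge0$. It also shows that $1-\kappa$ times the cycle's contribution to LB is at least

$$\sum_{t=1}^e(c+\delta(t))-(1-\kappa)(M-\beta)=cb+M+N-(1-\kappa)(M-\beta)=A+H+N. \tag{9}$$

**The loss in a cycle.** Up to slot $b$ the algorithm cannot switch off. After $b$ it cannot switch on, and it is off as soon as it sees $e$. So there are two possibilities.

- It runs exactly on $[s,z]$, where $s\le b$ and $z=\max\{b,e-w-1\}$. Its net saving is $S(z)-S(s-1)-\beta$. Put $X=S(s-1)$ and $Y=M-S(z)$.
- It never starts and saves nothing. Put $s=\infty$, $X=M-\beta$ and $Y=0$.

In both cases its net saving is $(M-\beta)-(X+Y)$. Thus its cost in the cycle exceeds the cycle's contribution to LB by exactly $X+Y$. Lemmas 3 and 4 below, together with (5), give

$$X+Y\le U^++V^++\rho(H+N)\le\rho(A+H+N).$$

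Sum over cycles and apply (9). Slots outside cycles contribute $\psi_t(0)\ge0$ to both the online cost and LB. Therefore

$$\mathrm{Cost}-\mathrm{LB}\le\rho(1-\kappa)\mathrm{LB}=(R-1)\mathrm{LB}.$$

**When test (c) is redundant.** The test applies only at slot 1 of a cycle whose first top $f$ is at most $w+1$. If $wD<\beta$, then $f=w+1$ and $S(w+1)\ge\beta\ge\lambda$. If $\lambda+wc<\beta$, then $\Delta\ge-wc>-\beta$ on $[f,w+1]$ and $S(w+1)\ge\beta-wc>\lambda$. In both cases test (a) already holds. ∎

### A.1 The Loss from Starting Late

**Lemma 3.** $X\le U^++\rho H$.

*Proof.* If $s=1$, then $X=0$. Assume $s>1$. By test (c), every top of the cycle is later than $w+1$. For such a top $r<s+w$, test (a) failed at slot $r-w$, whose window contains a top and no bottom. Hence

$$S(r)<S(r-w-1)+\lambda\qquad\text{for every top } r<s+w \text{ of the cycle}. \tag{10}$$

Consider the increasing line

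$$\ell(t)=\beta+\mu\Big(t-\frac\beta D\Big)=\Big(1-\frac\mu D\Big)\beta+\frac\mu D\cdot Dt.$$

We claim that $S(t)\le\ell(t)$ for $0\le t<\min\{s,e\}$. Suppose that $t$ is the first violation. By (4), $\ell(t)$ is a weighted average of $\beta$ and $Dt$. Since $S(t)\le Dt$, we must have $S(t)>\beta$. Since $\ell$ increases, $S(t)$ also exceeds all earlier values of $S$. So $t$ is a top, and (10) gives $S(t)<\ell(t-w-1)+\mu w\le\ell(t)$, a contradiction.

Next, the cycle has a top $\tau\le s+w$ with $X\le S(\tau)-\lambda$:

- If test (a) caused the start, take the last top in $[s,s+w]$. By (7), $S(\tau)\ge S(s+w)\ge X+\lambda$.
- Otherwise take $\tau=b$. If test (b) caused the start, then $e\le s+w$ and $X\le S(e)\le M-\beta$ by (8). If $s=\infty$, then $X=M-\beta$. Now use $\lambda\le\beta$.

It follows that $X\le S(\tau-w-1)$. This is an equality if $\tau=s+w$, and otherwise it follows from (10). By the claim, and since $\tau\le b$ and $S(\tau)\le M$,

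$$X\le\ell(b-w)\qquad\text{and}\qquad X\le M-\lambda.$$

Average these with weights $1-\rho\kappa$ and $\rho\kappa$:

$$X\le(1-\rho\kappa)\beta+\rho c\Big(b-w-\frac\beta D\Big)+\rho\kappa(M-\lambda)=U+\rho H.\qquad∎$$

### A.2 The Loss from Stopping Late

**Lemma 4.** $Y\le V^++\rho N$.

*Proof.* We have $Y=0$ unless the algorithm starts and $z=e-w-1>b$. In that case (8) gives $Y\le\beta$. The terms of $N$ are nonnegative, so keeping only the $w$ slots $z+1,\dots,e-1$ and using (8) again gives

$$N\ge wc+S(e-1)-S(z)\ge wc-\beta+Y.$$

Average $Y\le\beta$ and $Y\le\beta-wc+N$ with weights $1-m$ and $m$. This gives $Y\le V+mN\le V+\rho N$. ∎

## Appendix B. Proof of Theorem 2

Substitute $Lc_o+c=\alpha LP$ and $Lc_o+c/(1-\alpha)=\alpha LP\,A/\beta$ into the definition of $g$. By (1), this gives $3-2g(\alpha,w)=R_{\rm on}(\lambda^*)$. By the choice of $\lambda^*$, this value is $R$. Both statements about competitive ratios now follow from Theorem 1.

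For $w=0$ we have $\lambda^*=0$, and (1) gives $R_{\rm on}=3-2\alpha$, so $g=\alpha$. For $wc\ge2\beta$ the maximum in (2) is at $q=0$. Hence

$$1\le R_{\rm on}(\lambda^*)\le1+\frac{2(1-\alpha)A}{A+2wc},$$

which is (3).

For monotonicity, show the window size as a second argument. By (2), $R_{\rm on}$ is nonincreasing in both arguments, while $R_{\rm off}$ is nondecreasing in $\lambda$ and nonincreasing in $w$. Let $\lambda$ and $\lambda'$ be the optimal thresholds for $w$ and $w+1$. If $\lambda'\ge\lambda$, then $R_{\rm on}(\lambda',w+1)\le R_{\rm on}(\lambda,w)$ at once. Otherwise $\lambda'$ lies below the right end of its allowed interval, so maximality and continuity give

$$R_{\rm on}(\lambda',w+1)=R_{\rm off}(\lambda',w+1)\le R_{\rm off}(\lambda,w)\le R_{\rm on}(\lambda,w).$$

In both cases $g(\alpha,w+1)\ge g(\alpha,w)$. ∎
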